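\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\mR}{\mathsf{R}}
\newcommand{\mP}{\mathsf{P}}
\newcommand{\mQ}{\mathsf{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{E_{\rm node}}
\newcommand{\El}{E_{\rm link}}
\DeclareMathOperator{\Var}{Var}

\title{The Ground-State Phase Transition of the\\ Minimum Dominating Set Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leaf removal constructs a minimum dominating set (MDS) of a network that has no core. On Erd\H{o}s--R\'enyi networks a core appears at mean degree $c\approx 2.41$, and this point has been taken as the onset of glassy behavior. We prove that the ground states have their phase transition at a larger, explicit value $c_*\approx 2.689$. Up to $c_*$ the MDS size is given by a closed formula, and below $c_*$ an exact MDS can be found in almost linear time. At every $c>c_*$ the ground states are long-range frustrated, and the fraction of nodes that belong to some MDS is not self-averaging. The MDS size itself is singular at $c_*$.

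\medskip\noindent
\textbf{Keywords:} dominating set, phase transition, long-range frustration, core percolation, warning propagation, interpolation
\end{abstract}

\section{Introduction}

A set of nodes dominates a network if every other node has a neighbor in it. Such sets tell us where to put sensors or relays so that the whole network is within reach. The minimum dominating set (MDS) problem asks for one of smallest size \cite{HHS}. It is NP-hard, and statistical mechanics asks at which density of links its typical instances stop being simple.

For the vertex cover problem on Erd\H{o}s--R\'enyi (ER) networks, the accepted answer is that three events coincide at mean degree $e$. Leaf removal gets stuck \cite{KS,BG}, the replica-symmetric solution becomes unstable \cite{WH}, and distant nodes become frustrated \cite{Zhou}. Zhao, Habibulla and Zhou \cite{ZHZ} proposed a similar picture for the MDS problem. Their generalized leaf-removal (GLR) process leaves an extensive core beyond mean degree $2.4102$. In that range they found that belief propagation does not converge at low temperature, and they inferred a spin glass phase. They left open how the core is related to the complexity of the problem, and suggested studying this through long-range frustration.

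The value $2.41$ was later also reported as the limit of convergence of a zero-temperature iteration \cite{Hab}. Stronger reduction rules were shown to shrink the cores of real networks \cite{CZL}. The sharp rigorous results on random domination that we know of concern diverging mean degree \cite{GLS,BWZ}.

In this work we locate the ground-state transition. Let $W$ be the ER network on $N$ nodes with link probability $c/N$. Let $\gamma(W)$ be its MDS size and $S(W)$ the union of all its MDSs. Two nodes are \emph{frustrated} if both lie in $S(W)$ but no MDS contains both. Let $\varphi_N(c)$ be the probability that two uniformly random nodes are frustrated. Define $\rho=\rho(c)>0$ by
\begin{equation}\label{eq:rho}
\rho e^{\rho}=c\exp\bigl[-c(1-e^{-\rho})\bigr],
\end{equation}
and put
\begin{equation}\label{eq:w}
w(c)=1-(1+\rho)e^{-\rho}+\frac{\rho(2+\rho)}{2c},\qquad
\Lambda(c)=c\rho(1+\rho)e^{-\rho}-\rho^2 .
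\end{equation}
We write ``whp'' for ``with probability tending to one as $N\to\infty$''.

\begin{theorem}\label{thm}
The equation $\Lambda(c)=1$ has a unique root $c_*\approx 2.689$.
\begin{enumerate}
\item[(a)] If $c\le c_*$, then $\gamma(W)/N\to w(c)$ and $|S(W)|/N\to 1-e^{-\rho}+\rho/c$ in probability, and $\varphi_N(c)\to0$. If $c<c_*$, there is an algorithm that always returns an exact MDS and whp runs in time $N(\ln N)^{O(1)}$.
\item[(b)] For every $c>c_*$,
\[
\liminf_{N\to\infty}\varphi_N(c)>0\qquad\text{and}\qquad
\liminf_{N\to\infty}\Var\bigl(|S(W)|/N\bigr)>0 .
\]
\item[(c)] There is $c_1>c_*$ such that $\liminf_N\E\gamma(W)/N>w(c)$ for all $c_*<c<c_1$.
\end{enumerate}
\end{theorem}

The function $w$ is analytic on $(0,\infty)$. So the MDS size is analytic at the core percolation point and is not analytic at $c_*$. Between these two points the GLR core is extensive, yet the problem is easy and has no long-range frustration.

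In Sec.~\ref{sec:cut} we describe an exact reduction based on three cavity messages. Section~\ref{sec:perc} shows that it removes almost all links when $c\le c_*$, and Sec.~\ref{sec:alg} turns it into an algorithm. Section~\ref{sec:frus} proves part (b), by showing that unfrustrated ground states would solve a random $2$-satisfiability problem beyond its threshold. Section~\ref{sec:sing} proves part (c). The links of the MDS problem lack the convexity needed by the interpolation method \cite{FL,BGT}, so we interpolate over certain seven-node subnetworks that do have it.

\section{Cavity Messages and Link Cutting}\label{sec:cut}

\subsection{The Three Messages}

Split each link into two half-links. A \emph{configuration} $\sigma$ gives each half-link a state in $\{+,0,-\}$, with opposite states on the two halves of a link. The state $+$ means that the node observes the other end. A node costs $0$ if at least one of its half-links is in state $-$ and none is in state $+$. Otherwise it is occupied and costs $1$. The occupied nodes dominate $W$. Conversely, a dominating set gives a configuration of cost at most its size, by letting one member observe each outside node. So $\gamma(W)$ is the minimum total cost.

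A \emph{port} is an additional unpaired half-link with a prescribed state. A port $+$ forces its node to be occupied, a port $-$ observes it for free, and a port $0$ does nothing. We write $\gamma(W;i{:}s)$ for the minimum cost with a port $s$ at node $i$, and similarly for several ports. Comparing the costs of $i$ gives
\[
\gamma(W;i{:}-)\le\gamma(W)\le\gamma(W;i{:}+)\le\gamma(W;i{:}-)+1 .
\]
Hence $s\mapsto\gamma(W;i{:}s)-\gamma(W)$ is one of three functions, whose values at $(+,0,-)$ are
\begin{equation}
\psi_{\mR}=(0,0,-1),\qquad \psi_{\mP}=(0,0,0),\qquad \psi_{\mQ}=(1,0,0).
\end{equation}
The index is the \emph{type} $\tau(i)$ of the node: requesting, providing or quiet. The set $S(W)$ consists of the nodes of type $\mR$ or $\mP$.

A \emph{field} with message $m\in\{\mR,\mP,\mQ\}$ is an unpaired half-link whose state $t$ is free and adds $\psi_m(-t)$ to the cost. Minimizing over $t$ shows that the fields $\mR,\mP,\mQ$ act exactly as the ports $+,-,0$, up to the additive constants $-1,0,0$. We keep the notation $\gamma$ and $\tau$ for networks with ports and fields.

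Suppose a node receives messages $m_1,\dots,m_d$ on half-links in states $t_1,\dots,t_d$. Its \emph{star energy} is its cost plus $\sum_l\psi_{m_l}(-t_l)$. Let $n_{\mR}$ be the number of messages equal to $\mR$. With an additional port $s$, the minimum star energy is $\En+\psi_f(s)$, where $\En$ and $f=f(m_1,\dots,m_d)$ are given by
\begin{equation}\label{eq:rule}
(\En,f)=\begin{cases}
(1-n_{\mR},\ \mP)&\text{if }n_{\mR}\ge1,\\
(1,\ \mR)&\text{if all }m_l=\mQ\text{ (including }d=0),\\
(0,\ \mQ)&\text{otherwise.}
\end{cases}
\end{equation}
Indeed, occupying the node gives at best $1-n_{\mR}$. Leaving it empty requires $s\ne+$. It gives $0$ if $s=-$ or some $m_l\neq\mQ$, and at least $1$ otherwise. The rule $f$ is the warning propagation rule of the problem, and it is equivalent to the tree algorithm of \cite{CGH}. For a link carrying messages $m,m'$ we put
\[
\El(m,m')=\min_s\,[\psi_m(s)+\psi_{m'}(-s)].
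\]
This equals $-1$ for $(\mR,\mR)$, $(\mR,\mP)$ and $(\mP,\mR)$, and $0$ otherwise.

\subsection{The Cutting Process}

Suppose that the nodes within distance $k$ of a link $(i,j)$ induce a tree. The \emph{branch} of $i\to j$ is the part of this tree on the side of $i$. Its \emph{boundary links} join distance $k-1$ to distance $k$. Put arbitrary messages on the boundary links and apply $f$ towards $j$, treating existing ports and fields as fixed inputs. Let $A_k(i\to j)$ be the set of messages that $i$ can send in this way, and let $A_0=\{\mR,\mP,\mQ\}$. These sets decrease with $k$.

The link is \emph{$k$-determined} if $A_k(i\to j)=\{m_{i\to j}\}$ and $A_k(j\to i)=\{m_{j\to i}\}$ are both singletons. To \emph{cut} it is to replace it by a field $m_{i\to j}$ at $j$ and a field $m_{j\to i}$ at $i$.

\begin{lemma}\label{lem:cut}
If $W'$ is obtained by cutting all $k$-determined links of $W$, then
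\[
\gamma(W)=\gamma(W')-\sum_{\text{cut links}}\El(m_{i\to j},m_{j\to i}).
\]
An optimal configuration of $W'$ is converted to one of $W$ by re-optimizing one tree of radius $k$ for each cut link.
\end{lemma}

\begin{proof}
Consider one cut. Freeze the states of the boundary links and of all links outside the two branches. The boundary links now act as ports, hence as fields. Given the state $s$ of the half of $(i,j)$ at $i$, the minimum cost of the branch of $i\to j$ is therefore $C_i+\psi_{m_{i\to j}}(s)$, with $C_i$ independent of $s$. The same holds for $j$. The minimum over both branches is $C_i+C_j+\El$ before the cut and $C_i+C_j+2\El$ after it. The difference does not depend on the frozen states, which proves both claims for one cut.

If $(i,j)$ lies in a branch of another link, the cut fixes its message to a value in $A_k\subseteq A_{k'}$, for some $k'\le k$. This value was already possible in that branch. So the other $k$-determined links remain $k$-determined with the same messages, and we can continue.
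\end{proof}

Deleting a link changes $\gamma$ by at most one. Evaluating $\En$ at each node with its fields in $W'$, we obtain
\begin{equation}\label{eq:bethe}
\Bigl|\gamma(W)-\sum_{\text{nodes}}\En+\sum_{\text{cut links}}\El\Bigr|\le\#\{\text{uncut links}\}.
\end{equation}
Here $W$ may have ports $-$, which count as fields $\mP$.

\section{Percolation Theory of the Messages}\label{sec:perc}

\subsection{The Replica-Symmetric Fixed Point}

The local limit of the ER network is the Galton--Watson tree with Poisson$(c)$ offspring. If a node receives Poisson$(c)$ independent messages, equal to $\mR,\mP,\mQ$ with probabilities $r,p,q$, then it sends $\mR$ with probability $e^{-c(r+p)}$ and $\mP$ with probability $1-e^{-cr}$. By Eq.~\eqref{eq:rho}, this map has the unique fixed point
\begin{equation}\label{eq:mu}
\mu=(r,p,q)=\bigl(\rho/c,\ 1-e^{-\rho},\ e^{-\rho}-\rho/c\bigr).
\end{equation}
From now on $r,p,q$ denote these values. Substitution gives
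\begin{equation}\label{eq:wL}
w=r+p-cr+\frac c2\,(r^2+2rp),\qquad \Lambda=c^2rq+c^3r^2(r+q).
\end{equation}
Put independent messages of law $\mu$ on the links entering a ball around the root, and compute all messages inside by $f$. These laws are consistent as the ball grows. They define the \emph{stationary messages} on the whole tree.

\begin{lemma}\label{lem:Lambda}
We have $\rho<0.53$ for all $c$. The function $\Lambda$ is strictly increasing, and it equals $1$ at a point $c_*\in(1,e)$.
\end{lemma}

\begin{proof}
With $\pi=cp$, Eq.~\eqref{eq:rho} becomes $\rho(e^\rho-1)=\pi e^{-\pi}$. The right side is at most $1/e$, which gives $\rho<0.53$. Each $\pi>0$ determines $\rho$ and $c=\pi/(1-e^{-\rho})$. So $c\mapsto\pi$ is a continuous bijection of $(0,\infty)$, and it is increasing because $\pi<c$. We have
\[
\Lambda=\rho^2\bigl[(1+\rho)e^\pi-1\bigr]=\pi g(\rho)-\rho^2,\qquad g(\rho)=\frac{\rho(1+\rho)}{e^\rho-1}.
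\]
For $\pi\le1$ the first expression increases, since $\rho$ does. For $\pi\ge1$ we use $g\ge1$, $g'\le1$, $\rho^2\le\pi e^{-\pi}$ and $0\ge d\rho/d\pi\ge-\rho/2$. They give
\[
d\Lambda/d\pi\ge1-\pi\rho/2\ge1-\tfrac12\pi^{3/2}e^{-\pi/2}>0 .
\]
Equation~\eqref{eq:wL} gives $\Lambda(1)<1$. At $\pi=1.11$ we have $\rho>0.527$, hence $\Lambda>1.009$ and $c<2.71$.
\end{proof}

Numerically $c_*\approx2.689$, $\rho(c_*)\approx0.5273$ and $w(c_*)\approx0.346$.

\subsection{Convergence up to the Critical Point}

We show next that no discontinuous transition occurs before $c_*$. Let $A_k$ be the set of possible messages sent by a Poisson branch of depth $k$.

\begin{lemma}\label{lem:unique}
If $c\le c_*$, then $\Pr(|A_k|>1)\to0$ as $k\to\infty$.
\end{lemma}

\begin{proof}
For $c\le1$ the tree is finite, so let $1<c\le c_*$. Put $A=\bigcap_kA_k$, $a=c\Pr(A=\{\mR\})$ and $b=c\Pr(\mR\in A)$. Write $h(a)=1-\exp[-c(1-e^{-a})]$. The rule \eqref{eq:rule} and Poisson thinning give
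\begin{align*}
\Pr(A=\{\mP\})&=1-e^{-a},&\Pr(\mP\in A)&=1-e^{-b},\\
\Pr(A=\{\mQ\})&=e^{-b}h(a),&\Pr(\mQ\in A)&=e^{-a}h(b),
\end{align*}
and therefore
\begin{equation}\label{eq:ab}
\ln a=\ln c-c+ce^{-b}h(a),\qquad \ln b=\ln c-c+ce^{-a}h(b).
\end{equation}
A set with more than one element contains $\mR$ or $\mP$, so it suffices to prove $a=b$.

Since $ae^{-a}\le1-e^{-a}$, we have $c\,a\,h'(a)\le c/e<1$. So the first equation defines a decreasing function $a=\Theta(b)$, smooth in $(b,c)$, with values in $[ce^{-c},c]$ and with $\Theta(\rho)=\rho$. Put $X=ce^{-a}$ and $Y=ce^{-b}$. At a solution of \eqref{eq:ab}, the derivative of $\Theta\circ\Theta$ is
\begin{equation}\label{eq:der}
\frac{\zeta^2}{(1-\alpha)(1-\beta)},\qquad
\alpha=aXYe^{X-c},\quad\beta=bXYe^{Y-c},\quad\zeta=\sqrt{abXYh(a)h(b)} .
\end{equation}
We claim that it is less than $1$ whenever $a<b$.

The lemma follows from this claim. At $a=b=\rho$ we have $\alpha=\beta$ and $\alpha+\zeta=\Lambda$. So for $c<c_*$ the function $\Theta(\Theta(a))-a$ has negative slope at every zero, and hence has only one zero. At $c=c_*$, a zero other than $\rho$ would be simple and would persist for slightly smaller $c$, which is impossible.

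To prove the claim, let $a<b$ and put $a'=Xe^{Y-c}$, $b'=Ye^{X-c}$. Equations~\eqref{eq:ab} become
\begin{equation}\label{eq:prime}
ae^{-a}=a'e^{-b'},\qquad be^{-b}=b'e^{-a'} .
\end{equation}

\emph{Step 1: $a'<b'<1$.} Suppose $a'\ge b'$. Then $be^{-b}\le ae^{-a}$, so $b>1$, and $z=\min(a,a')\ge be^{-b}$. The second equation of \eqref{eq:ab} gives
\[
b=c\exp[-c(1-e^{-a})-a']\le\frac{e^{-z}}{e(1-e^{-z})}\le\frac1{ez}\le\frac{e^{b-1}}b .
\]
This is false for $1<b<e$, where $2\ln b>b-1$. So $a'<b'$. Since $\Theta$ decreases, $b>\rho$. Hence $a'\le ce^{Y-c}\le\rho e^\rho<1$, and $b'=be^{-b}e^{a'}<1$.

\emph{Step 2: $\alpha$ and $\beta$ are close.} Write $(a,b)=(ge^{-t},ge^t)$ and $(a',b')=(g'e^{-t'},g'e^{t'})$. Put $D=g\sinh t$ and $D'=g'\sinh t'$. Dividing and multiplying the equations \eqref{eq:prime} gives
\[
t=t'+D+D',\qquad ge^{-g\cosh t}=g'e^{-g'\cosh t'} .
\]
Thus $t>t'$. The function $ze^{-z\cosh t'}$ increases on $[0,g']$, because $g'\cosh t'<1$ by Step 1. It is larger at $g$ than at $g'$, so $g>g'$. With $G=D/t<1$ we get $D'\le Gt'=G(t-Gt-D')$, that is,
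\begin{equation}\label{eq:Dp}
D'\le\frac{G(1-G)}{1+G}\,t\le(3-2\sqrt2)\,t<0.172\,t .
\end{equation}
Subtracting the equations \eqref{eq:ab} gives $2t=X-Y+2D'$. Hence $\alpha=\xi e^{-D'}$ and $\beta=\xi e^{D'}$, where $\xi=\sqrt{\alpha\beta}=gXYe^{(X+Y)/2-c}$.

\emph{Step 3: the derivative.} The same subtraction can be written as
\[
2t=(X-Y)\sqrt{h(a)h(b)}+[h(b)-h(a)]\,\frac{X\sqrt{h(b)}+Y\sqrt{h(a)}}{\sqrt{h(b)}+\sqrt{h(a)}} .
\]
The last fraction is at least $(X+Y)/2\ge\sqrt{XY}$. The inequality $e^x-e^y\ge(x-y)e^{(x+y)/2}$ for $x\ge y$ gives
\[
X-Y\ge2D\sqrt{XY},\qquad h(b)-h(a)\ge(X-Y)e^{(X+Y)/2-c}.
\]
Therefore $\zeta+\xi\le t/\sinh t\le6/(6+t^2)$. As $t\le c/2<1.36$, we get $1-\xi-\zeta\ge t^2/8$. Also
\[
\frac{\zeta^2}{\xi^2}=\frac{(e^{c-X}-1)(e^{c-Y}-1)}{XY}\ge(e^a-1)(e^b-1)\ge(ce^{-c})^2>\frac1{36}.
\]
So $(1-\xi)^2-\zeta^2\ge2\zeta t^2/8\ge\xi t^2/24$. By \eqref{eq:Dp}, $2(\cosh D'-1)<0.03\,t^2$. We conclude that
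\[
(1-\alpha)(1-\beta)=(1-\xi)^2-2\xi(\cosh D'-1)>\zeta^2. \qedhere
\]
\end{proof}

\subsection{Propagation along a Path}\label{sub:path}

A node on a path transforms the message passing through it by a map that depends on its side messages. The map is the same in both directions. With stationary side messages it is constant with probability $p$. Otherwise it is one of
\begin{align*}
\omega&:\ \mR\mapsto\mP,\ \mP\mapsto\mQ,\ \mQ\mapsto\mR&&\text{(all side messages $\mQ$; probability $r$)},\\
\chi&:\ \mR\mapsto\mP,\ \mP\mapsto\mQ,\ \mQ\mapsto\mQ&&\text{(some $\mP$ and no $\mR$; probability $q$)}.
\end{align*}
For unordered pairs $x,y$ of distinct messages, let $M(x,y)$ be $c$ times the probability that the map sends $x$ onto $y$. In the order $\mR\mQ,\mR\mP,\mP\mQ$,
\[
M=c\begin{pmatrix}0&r&q\\0&0&r+q\\r&0&0\end{pmatrix},\qquad
\det(z-M)=z^3-c^2rq\,z-c^3r^2(r+q).
\]
This matrix is primitive. Its spectral radius is below, equal to, or above $1$ according as $\Lambda$ is. So $c_*$ is the threshold of bug proliferation in the sense of \cite{MMZ}.

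Let $M_J(x,y)$ be $c$ times the probability that $x$ is sent onto $y$ for \emph{some} choice of side messages in their sets $A_J$. The matrix $M_J$ decreases with $J$ and is continuous in $c$. For $c\le c_*$ it tends to $M$, by Lemma~\ref{lem:unique}.

\subsection{Results on Erd\H{o}s--R\'enyi Random Networks}

Let $c\le c_*$. On the tree, a determined message equals the stationary one. For stationary messages $\E\En=r+p-cr$ and $\E\El=-(r^2+2rp)$. Let $N\to\infty$ and then $k\to\infty$ in Eq.~\eqref{eq:bethe}, noting that $|\En|$ is at most one plus the degree. Local convergence, Lemma~\ref{lem:unique} and Eq.~\eqref{eq:wL} give $\E\gamma(W)/N\to w(c)$. One link changes $\gamma$ by at most one, so $\Var\gamma(W)=O(N)$ by the Efron--Stein inequality.

Suppose that a ball around a node is a tree and determines all messages entering that node. Freezing the states outside the ball, as in Lemma~\ref{lem:cut}, shows that the type of the node is $f$ of these messages. For two such nodes with disjoint balls, it also shows that the costs of ports add. Hence $|S(W)|/N\to r+p$ in probability and $\varphi_N(c)\to0$.

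\section{Exact Link-Cutting Algorithm}\label{sec:alg}

The algorithm has a constant depth $k_0=k_0(c)$, chosen below.
\begin{enumerate}
\item[(1)] Find and cut all $k_0$-determined links, obtaining $W'$.
\item[(2)] Solve each component of $W'$ by enumerating the states of the links outside a spanning tree and using dynamic programming on the tree.
\item[(3)] Restore the cut links in reverse order, as in Lemma~\ref{lem:cut}, and return the occupied nodes.
\end{enumerate}
The output is always a MDS. Whp all degrees are at most $\ln N$, and then steps (1) and (3) take time $N(\ln N)^{O(1)}$. The next lemma therefore completes Theorem~\ref{thm}(a).

\begin{lemma}
For $c<c_*$ there is $k_0$ such that whp each component of $W'$ has at most one cycle.
\end{lemma}

\begin{proof}
A \emph{window} is a path of $\ell$ nodes with independent Poisson side branches. Call it \emph{closed} if all its side sets $A_k$ are singletons and, for one of its links, the maps on each side compose to a constant when applied towards that link. That link is then $(k+\ell)$-determined.

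Let $\theta<1$ exceed the spectral radius of $M$. With stationary side messages, $j$ consecutive maps have a nonconstant composition with probability $O((\theta/c)^j)$. Suppose a window has singleton side sets but is not closed. Take the largest $j$ for which the first $j$ maps have a nonconstant composition. Then either $j\ge\ell-1$, or the last $\ell-j-1$ maps, read backwards, also have a nonconstant composition. Hence
\[
\Pr(\text{not closed})\le C\ell(\theta/c)^\ell+c\ell\Pr(|A_k|>1)\le c^{-\ell}/4,
\]
if we choose first $\ell$ and then $k$ large. Put $k_0=k+\ell$ and $n_0=\lceil\ell\ln N\rceil$.

Condition on the presence in $W$ of a given path with $n\le n_0$ nodes, and possibly of two more links between its nodes. Divide it into $\lfloor n/\ell\rfloor$ windows. Explore breadth-first from the path to depth $k_0$, discarding outcomes with a degree above $\ln N$. The resulting forest has $(\ln N)^{O(1)}$ nodes. Each shape has at most $1+o(1)$ times its probability for independent Poisson trees.

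Given the forest, each further link among its nodes is present independently with probability at most $c/N$. For fixed $s$, there are more than $s$ such links with probability at most $N^{-s}$. Each extra link affects the $k_0$-neighborhoods of a bounded number of windows. If the path survives in $W'$, no unaffected window is closed. Taking a union bound over the positions of the affected windows, the path survives with probability at most
\[
N^{-s}+C'n^{C'}c^{-n}4^{-n/\ell},
\]
where $C'$ does not depend on $n$ or $N$.

The expected number of paths with $n$ nodes in $W$ is at most $Nc^{n-1}$. For $s$ large, it follows that whp no path with $n_0$ nodes survives. A component with two cycles contains a path together with two more links from its ends to its nodes. The expected number of these structures on $n$ nodes is at most $n^2c^{n+1}/N$. Multiplying by the survival probability and summing over $n<n_0$ gives $o(1)$.
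\end{proof}

\section{Long-Range Frustration}\label{sec:frus}

Section~\ref{sec:sing} needs a slightly more general form of Theorem~\ref{thm}(b). A \emph{tilted ensemble} is a sequence of random networks on $N\to\infty$ nodes, with ports $-$ on a fixed set of $o(N)$ nodes, such that adding any link to any network multiplies its probability by $(c+o(1))/N$, uniformly. Given all other links, each link then has probability $(c+o(1))/N$. In particular, the network can be coupled with an ER network so that whp they differ in $o(N)$ links.

Fix $s\in\{+,-\}$ and a set $V$ of at least $N/3$ nodes. Put
\[
y_W(i)=\gamma(W;i{:}s)-\gamma(W)+\mathbf 1\{s=-\}\in\{0,1\}.
\]
Let $x_s(W)$ be the fraction of nodes of $V$ with $y_W(i)=0$. So $x_+$ counts the nodes of type $\mR$ or $\mP$, and $x_-$ counts those of type $\mR$. For independent uniform $i,j\in V$, let
\[
\Delta=\gamma(W;i{:}s,j{:}s)-\gamma(W;i{:}s)-\gamma(W;j{:}s)+\gamma(W).
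\]
We have $\Delta=y_{W;i:s}(j)-y_W(j)$, and the same with $i$ and $j$ exchanged. Thus $|\Delta|\le1$, and $\Delta=1$ implies $y_W(i)=y_W(j)=0$, while $y_W(i)=0$ implies $\Delta\ge0$. For $s=+$, the event $\Delta=1$ is exactly frustration. So Theorem~\ref{thm}(b) is a special case of the following statement.

\begin{proposition}\label{prop:frus}
In every tilted ensemble with $c>c_*$, we have $\liminf\Pr(\Delta=1)>0$ and $\liminf\Var x_s(W)>0$.
\end{proposition}

\subsection{Messages in the Absence of Frustration}

Suppose that every link carries a message in each direction and that a configuration is given. A node is \emph{regular} if each message it sends is $f$ of its other incoming messages, and the states of its half-links minimize its star energy. For a law $\nu$, let $\Pi_\nu$ be the law of a multiset of Poisson$(c)$ independent messages drawn from $\nu$. The messages and the configuration form a \emph{$\delta$-solution} if two conditions hold:
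\begin{itemize}
\item all but at most $\delta N$ nodes are regular;
\item the empirical law of the multisets received by the nodes is within $\delta$ of $\Pi_\mu$ in total variation.
\end{itemize}

\begin{proposition}\label{prop:none}
If $c>c_*$ and $\delta_N\to0$, then whp the ER network has no $\delta_N$-solution.
\end{proposition}

We first deduce Proposition~\ref{prop:frus} from this. Step 1 is a form of stochastic stability \cite{AC}. Step 3 is a zero-temperature version of an argument of \cite{CP}.

\begin{proof}[Proof of Proposition~\ref{prop:frus}]
\emph{Step 1: a port can be imitated by a link.} Call a node \emph{available} if its component has no port and is a single node (when $s=+$) or a single link (when $s=-$). Join the uniform node $i\in V$ to a uniform available node. This acts on the rest of the network as a field $\mR$ or $\mP$, hence as a port $s$.

The operation changes the law of $W$ by $o(1)$ in total variation. To see this, let $n'$ be the number of available nodes. By the law of large numbers for local counts, whp $n'=\Theta(N)$, and the network has $(1+o(1))c|V|n'/N$ links that could have been added in this way. Each contributes $(1+o(1))N/(c|V|n')$ to the likelihood ratio. So the ratio tends to $1$ in probability.

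Thus $x_s(W;i{:}s)$ and $x_s(W)$ have asymptotically the same law. The average of $\Delta$ over $j$ is $x_s(W)-x_s(W;i{:}s)$. Therefore $\E\Delta\to0$, and
\[
\Pr(\Delta=1)=\E\bigl[\Delta\,\mathbf 1\{y_W(i)=0\}\bigr]\le\E\bigl|x_s(W)-x_s(W;i{:}s)\bigr|\le2\sqrt{\Var x_s(W)}+o(1).
\]
So it suffices to prove the first assertion. Suppose that $\Pr(\Delta=1)\to0$ along a subsequence, to which we now restrict. Since $\E\Delta\to0$, we have $\Delta=0$ whp.

\emph{Step 2: all ports add.} Fix $d\ge2$ and let $i_1,\dots,i_d$ be uniform nodes of the whole network. We claim that whp, for all states $s_1,\dots,s_d$,
\begin{equation}\label{eq:add}
\gamma(W;i_1{:}s_1,\dots,i_d{:}s_d)=\gamma(W)+\sum_l\psi_{\tau(i_l)}(s_l).
\end{equation}
Fix $n_1,\dots,n_d\in\{1,2,3\}$. Attach to each $i_l$ a pendant path made of $n_l$ uniformly chosen isolated nodes of $V$ without ports. Whp there are $\Theta(N)$ such nodes, and we restrict to this event. Let $W^*$ be the result and let $i,j$ be the free ends of the first two paths.

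A triple $(W^*,i,j)$ arises in at most $N^{d-2}$ ways, since the free ends determine the construction. Each way has probability $O(N^{-d})\Pr(W=W^*)$. So the law of this triple is at most a constant times the law of $W$ with two uniform nodes of $V$. Hence its $\Delta$ also vanishes whp.

Up to an additive constant, a pendant path with $n$ nodes acts as the field $\omega^{n-1}(\mR)$. A port at its free end changes this to $\omega^{n-1}(\mP)$ if $s=+$, and to $\omega^{n-1}(\mQ)$ if $s=-$. As $n$ ranges over $1,2,3$ we obtain every field, and every unordered pair of distinct fields. So the left side of \eqref{eq:add} has no mixed difference in its first two arguments, whatever the other arguments are. By symmetry this holds for any two arguments, which proves \eqref{eq:add}.

\emph{Step 3: a solution.} Fix an optimal configuration of $W$. Let $m_{j\to i}$ be the type of $j$ after the link $(i,j)$ is deleted. Choose uniform nodes $i,i'$, and let $W^\circ$ be $W$ without their links. The law of $W^\circ$ is at most a constant times that of $W$. Given $W^\circ$, the two lists of neighbors are within $o(1)$ in total variation of independent lists of Poisson$(c)$ uniform nodes. So whp Eq.~\eqref{eq:add} holds in $W^\circ$ for these neighbors together with one more uniform node.

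On this event the rest of the network acts on $i$ and $i'$ as a set of fields, given by the types of their neighbors in $W^\circ$. It follows that these types are the messages entering $i$ and $i'$, that both nodes are regular, and that their types are $f$ of their incoming messages. The extra node has the same type in $W$ as in $W^\circ$. So the empirical laws of types satisfy $\hat\mu(W)-\hat\mu(W^\circ)\to0$ in probability.

Given $W^\circ$, the multisets received by $i$ and $i'$ are asymptotically independent with law $\Pi_{\hat\mu(W^\circ)}$. By the second moment method, the empirical law of received multisets is $\Pi_{\hat\mu(W)}+o(1)$ in probability. Applying $f$ shows that $\hat\mu(W)$ is an approximate fixed point. The fixed point \eqref{eq:mu} is unique, so $\hat\mu(W)\to\mu$.

We have found whp a $\delta_N$-solution with $\delta_N\to0$. Changing $o(N)$ links and ports affects $o(N)$ nodes. So the coupled ER network also has such a solution, which contradicts Proposition~\ref{prop:none}.
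\end{proof}

\subsection{Conflicts between Half-Links}

An \emph{$\mR\mR$ link} carries the message $\mR$ in both directions. If one of its ends is regular, its state minimizes $\psi_{\mR}(s)+\psi_{\mR}(-s)$. So exactly one of its halves is in state $-$. We now show that these binary choices constrain each other. For $m\ne\tilde m$, let $L(m,\tilde m)$ be the set of states that minimize $\psi_{\tilde m}-\psi_m$.

\begin{lemma}\label{lem:imp}
Let $h\ne h'$ be half-links of a regular node. Suppose that replacing the incoming message $m$ on $h$ by $\tilde m$ changes the outgoing message on $h'$ from $n$ to $\tilde n\ne n$. If $-\sigma_h\in L(m,\tilde m)$, then $\sigma_{h'}\in L(n,\tilde n)$.
\end{lemma}

\begin{proof}
Let $H(t)$ be the star energy without the message term of $h'$. Put
\[
\tilde H(t)=H(t)+(\psi_{\tilde m}-\psi_m)(-t_h)-\min(\psi_{\tilde m}-\psi_m)\ge H(t).
\]
Given $t_{h'}=s$, the minima of $\tilde H$ and $H$ differ by $\psi_{\tilde n}(s)-\psi_n(s)$ plus a constant. This difference is nonnegative. It vanishes at $s=\sigma_{h'}$, because there $\sigma$ attains the minimum of $H$ and $\tilde H(\sigma)=H(\sigma)$.
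\end{proof}

Let $h\neq h'$ be halves of $\mR\mR$ links. We say that $h$ \emph{excludes} $h'$ if their nodes are joined by a path with the following properties. It has no $\mR\mR$ link, and the rule $f$ holds at its nodes. If the message entering on $h$ is changed from $\mR$ to $\mP$ and the change is propagated along the path, then the message leaving on $h'$ changes from $\mR$ to $\mP$.

Since $L(\mR,\mP)=\{+,0\}$, Lemma~\ref{lem:imp} shows that $h$ and $h'$ cannot both be in state $-$ if all nodes of the path are regular.

\begin{lemma}\label{lem:count}
On the stationary tree, condition on $h$ being half of an $\mR\mR$ link. If $\Lambda>1$, the expected number $Z\in(0,\infty]$ of half-links excluded by $h$ exceeds $1$.
\end{lemma}

\begin{proof}
Describe each link of a path by a triple $(m,\tilde m;m')$: its forward message, the changed forward message, and its backward message. A node with map $g\in\{\omega,\chi\}$ leads from $(m,\tilde m;g(m'))$ to $(g(m),g(\tilde m);m')$. We use the nine triples
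\[
\begin{array}{lll}
0=(\mR,\mP;\mR),&1=(\mP,\mQ;\mQ),&2=(\mQ,\mR;\mP),\\
3=(\mQ,\mP;\mR),&4=(\mR,\mQ;\mQ),&5=(\mP,\mR;\mP),\\
6=(\mP,\mQ;\mP),&7=(\mQ,\mR;\mR),&8=(\mR,\mP;\mQ).
\end{array}
\]
Only triple $0$ is an $\mR\mR$ link. The map $\omega$ moves cyclically from left to right within each row. The map $\chi$ gives the steps $2\to3$, $5\to3$, $4\to1$, $4\to6$, $8\to1$ and $8\to6$.

Give the weight $u=cr$ to a step $\omega$ and $v=cq$ to a step $\chi$. Consider a walk from $0$ until its first return to $0$. The expected number of paths realizing it is the product of its weights. Indeed, the side branches are independent, and the probability $r$ that the last backward message is $\mR$ cancels against the conditioning on the first one.

Let $z_j$ be the total weight of the walks from $0$ to $j$ that do not return to $0$. Then $Z\ge uz_2$. With $\alpha=u^2(u+v)$,
\[
z_2=u^2+uv(z_4+z_8),\qquad z_4=uvz_2+\alpha z_4,\qquad z_8=u^2vz_4+\alpha z_8 .
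\]
We may assume $z_2<\infty$. Then all three numbers are finite and positive, and $\alpha<1$. Since $\Lambda=\alpha+uv>1$, we get $z_4>z_2$ and $z_8>uz_4$. Hence
\[
z_2>u^2+uv(1+u)z_2=u^2+(\Lambda-u^3)z_2>u^2+(1-u^3)z_2,
\]
which gives $uz_2>1$.
\end{proof}

\subsection{A Random 2-Satisfiability Problem}

We use the following standard consequence of Azuma's inequality (see \cite{Wor}). Consider independent uniform perfect matchings, ordinary or bipartite, with $n$ pairs in total. If a function changes by $O(1)$ when two pairs of one matching are switched, then it deviates from its mean by $\varepsilon n$ with probability $e^{-\Omega(\varepsilon^2n)}$.

The next lemma is a robust form of the unsatisfiability threshold for $2$-SAT with prescribed degrees \cite{CFS}. We prove it by the interpolation method \cite{FL,BGT,Sal}.

\begin{lemma}\label{lem:sat}
Let $F$ be a graph with $2n$ vertices, maximum degree at most $D$, and at least $(1+\eta)n$ edges, where $\eta>0$. Pair its vertices uniformly at random. There is $\kappa=\kappa(D,\eta)>0$ such that, for large $n$ and with probability at least $1-e^{-\kappa n}$, every independent set of $F$ is disjoint from at least $\kappa n$ pairs.
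\end{lemma}

\begin{proof}
For a family of vertex sets, called clauses, let $H$ be the minimum number of clauses disjoint from an independent set. Order the vertices at random, and group the first $2n'$ into consecutive pairs, where $n'=n-\lceil\sqrt n\,\rceil$. In system $k$ the first $k$ pairs are clauses. For each of the other $n'-k$ pairs, its first vertex forms a clause with probability $2\varepsilon$, independently. Let $H_k$ be the value of system $k$.

Systems $k-1$ and $k$ differ only in the use of the $k$-th pair. Condition on the other pairs and their clauses. The $k$-th pair is then uniform among at least $2\sqrt n$ remaining vertices. Let $x$ be the fraction of these that lie in no optimal independent set for the other clauses. The pair clause raises $H$ by $x^2+O(n^{-1/2})$ on average. The random singleton raises it by $2\varepsilon x\le x^2+\varepsilon^2$. Summing over $k$,
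\[
\E H_{n'}\ge\E H_0-\varepsilon^2n-o(n).
\]
The clauses of system $0$ form a uniform vertex set of density $\varepsilon+o(1)$. Each isolated edge of the subgraph it induces costs one. So $\E H_0\ge(1+\eta)(\varepsilon^2-2D\varepsilon^3)n-o(n)$. For small fixed $\varepsilon$ this gives $\E H_{n'}=\Omega(n)$. Adding the remaining pairs cannot decrease $H$. A switch changes $H$ by at most $2$, so concentration finishes the proof.
\end{proof}

\subsection{Counting the Message Assignments}

The last step is a first moment over approximate fixed points. Such counts were used for the sparse parity matrix in \cite{CCKLR}, where the fraction of frozen variables also fails to concentrate.

\begin{proof}[Proof of Proposition~\ref{prop:none}]
Condition on the degrees. We may assume that their empirical law converges to Poisson$(c)$, together with its first two moments. The network is then a uniform pairing of the half-links, conditioned to be simple. This event has probability bounded away from zero \cite{Jan}, so it suffices to treat the uniform pairing.

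A \emph{labeling} gives each half-link an incoming and an outgoing message. It is \emph{admissible} if the rule $f$ holds at all but $\delta_NN$ nodes and the law of received multisets is within $\delta_N$ of $\Pi_\mu$. Any $o(N)$ nodes carry $o(N)$ half-links. So the labels of an admissible labeling have empirical law $\mu\otimes\mu+o(1)$. The estimates below are uniform over admissible labelings.

Let $\mathcal H$ be the Shannon entropy of $\mu$. There are at most $\exp[cN\mathcal H+o(N)]$ admissible labelings, since the incoming messages determine all but $o(N)$ outgoing ones. A pairing \emph{respects} a labeling if it matches each label $(m,m')$ with a label $(m',m)$. By Stirling's formula this has probability at most
\[
\exp\Bigl[-\frac{cN}2\cdot2\mathcal H+o(N)\Bigr].
\]
Thus the expected number of respected admissible labelings is at most $e^{o(N)}$. Fix one labeling and condition on its being respected. It remains to show that it extends to a $\delta_N$-solution with probability $e^{-\Omega(N)}$.

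The pairing now consists of independent uniform matchings, one for each unordered pair of messages. There are $2n=(cr^2+o(1))N$ half-links labeled $(\mR,\mR)$. Explore from a uniform one. A half-link with incoming message $m$ leads to a node whose other incoming messages have asymptotically the law $\Pi_\mu$, conditioned on $f=m$. So the local limit is the conditioned stationary tree of Lemma~\ref{lem:count}.

Call a path \emph{short} if it has at most $\ell$ nodes, all of degree at most $\ell$. By Lemma~\ref{lem:count} and monotone convergence, there are $\ell$ and $\eta>0$ such that the mean number of exclusions along short paths exceeds $1+2\eta$ on the tree. Let $F$ be the graph on the $2n$ half-links in which two are adjacent if one excludes the other along a short path. Its degrees are bounded, and a switch changes $O(1)$ of its edges. So it has at least $(1+\eta)n$ edges, except with probability $e^{-\Omega(N)}$. Moreover, $F$ does not depend on how its own vertices are paired. Hence Lemma~\ref{lem:sat} applies to $F$ and the $\mR\mR$ links.

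Suppose a configuration completes the labeling to a $\delta_N$-solution. Take the vertices of $F$ that are in state $-$, and remove the $O(\delta_NN)$ of them that are joined to an irregular node by a short path. The remaining set is independent in $F$ and meets all but $o(N)$ of the $\mR\mR$ links. By Lemma~\ref{lem:sat} this has probability $e^{-\Omega(N)}$.
\end{proof}

\section{Singularity of the MDS Size}\label{sec:sing}

\subsection{Interpolation over Bridges}

Split the nodes into fixed sets $U$ and $V$ of size $N/2+O(1)$. A \emph{bridge} is a component of the subnetwork induced by $U$ that is a path with seven nodes and has exactly two links to $V$, one at its third node and one at its fifth. The nodes $i,j\in V$ reached by these links are its \emph{ends}. The number $K$ of bridges satisfies $K/N\to\lambda$ in probability, for a constant $\lambda=\lambda(c)>0$. Given the node sets of the bridges and all other links, the $2K$ ends are independent and uniform in $V$.

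A detached bridge costs $3$. In an attached bridge we may occupy the second and sixth nodes. One more node is needed to observe the middle node, and it can also observe either $i$ or $j$. Using two such nodes is never better. So attaching the bridge changes $\gamma$ by
\begin{equation}\label{eq:bridge}
-\mathbf 1\{\tau(i)=\mR\text{ or }\tau(j)=\mR\}.
\end{equation}
The mean of this change is $x^2-2x$, where $x=x_-$ is the fraction of type $\mR$ in $V$. This is a convex function of $x$.

For $0\le t\le1$, form $W_t$ by detaching each bridge independently with probability $1-t$, and adding a Poisson number of ports $-$ at uniform nodes of $V$, with mean $2\lambda(1-r)(1-t)N$. Thus $W_1=W$. Write $x(t)=x_-(W_t)$. A new port changes $\gamma$ by $-x(t)$ on average. For fixed $0<t<1$, the laws ${\rm Bin}(K-1,t)$ and ${\rm Bin}(K,t)$ are within $o(1)$ in total variation. Therefore
\[
\frac1N\frac{d}{dt}\E\gamma(W_t)=\lambda\,\E\bigl[x(t)^2-2x(t)+2(1-r)x(t)\bigr]+o(1).
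\]
Both sides are bounded, so integration gives
\begin{equation}\label{eq:sum}
\frac{\E\gamma(W)}N=\frac{\E\gamma(W_0)}N-\lambda r^2+\lambda\int_0^1\E\bigl[(x(t)-r)^2\bigr]\,dt+o(1).
\end{equation}

\subsection{The Network without Bridges}

\begin{lemma}\label{lem:W0}
There is $c_1>c_*$ such that $\E\gamma(W_0)/N\to w(c)+\lambda r^2$ for $c_*<c<c_1$.
\end{lemma}

\begin{proof}
Assign the nodes of the stationary tree to $U$ or $V$ by fair coins. By \eqref{eq:rule}, a bridge sends $\mQ$ to one end if it receives $\mR$ from the other, and sends $\mP$ otherwise. The second case has probability $1-r$ and depends only on the far side of the bridge. Detach all bridges, and leave the messages they sent to their ends as fields. By Poisson thinning, this \emph{cut tree} is the local limit of $W_0$.

We first show that its messages are determined. Take a branch of depth $k$ in the full tree, whose root link does not touch a bridge. Call a boundary link \emph{relevant} if the output depends on its message for some values of the other boundary messages. Passing to the cut tree fixes the boundary messages outside the root component at their stationary values. So the output in the cut tree is determined, and equals the stationary message, unless some relevant link is reached by a path that crosses no bridge.

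Along the path from a relevant link, a sequence of pairs of distinct messages passes through all the nodes. Except at the $J$ nodes nearest the boundary, the side messages lie in their sets $A_J$. Divide the rest of the path into blocks of five nodes. Summed over paths, the expected number of such sequences is bounded by a product with one factor $M_J^5$ per block (Sec.~\ref{sub:path}).

Consider the event that a block consists of the two ends and the three central nodes of a bridge, and that the ends have no side links. It depends only on the coins and side branches of that block, and its probability is bounded below for $c$ near $c_*$. On this event the five maps are $\omega,\chi,\omega,\chi,\omega$, and their composition exchanges $\mR$ and $\mQ$. Paths that cross no bridge avoid this event in every block. For them we may therefore replace $M_J^5$ by $M_J^5-\eta B$. Here $\eta>0$ is a small constant independent of $J$, and $B$ is the matrix unit at $(\mR\mQ,\mR\mQ)$.

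At $c_*$ the matrix $M^5$ is irreducible with spectral radius $1$. By the Perron--Frobenius theorem, $M^5-\eta B$ has spectral radius less than $1$. By Lemma~\ref{lem:unique} at $c_*$, so does $M_J^5-\eta B$ for some $J$. By continuity this persists on an interval $(c_*,c_1)$. There the expected number of relevant links in the root component tends to zero as $k\to\infty$, as required.

We can now apply Eq.~\eqref{eq:bethe} to $W_0$. Outside the bridges, its node and link terms converge to the stationary ones. Over the full tree, the stationary terms have density $w(c)$. It remains to compute the share of a bridge.

By Lemma~\ref{lem:cut}, the terms of its seven nodes and six inner links add up to its minimum cost with the two incoming fields. By \eqref{eq:bridge}, this has mean $3-2r+r^2$. Each of its two outer links contributes $-\El$, with mean $r(1-r)$. The total is $3-r^2$, whereas a detached bridge costs $3$. Hence $\E\gamma(W_0)/N\to w(c)+\lambda r^2$.
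\end{proof}

\subsection{The Excess Cost}

We now prove Theorem~\ref{thm}(c). For $c_*<c<c_1$, Eq.~\eqref{eq:sum} and Lemma~\ref{lem:W0} give
\begin{equation}\label{eq:final}
\frac{\E\gamma(W)}N=w(c)+\lambda\int_0^1\E\bigl[(x(t)-r)^2\bigr]\,dt+o(1).
\end{equation}
Suppose that the integral tends to zero along a subsequence. Then there are $t_N\to1$ with $\E[(x(t_N)-r)^2]\to0$. Condition on the detached bridges and on the ports. By Markov's inequality we can choose their values so that there are $o(N)$ of each, and so that the conditional expectation of $(x(t_N)-r)^2$ still tends to zero.

Delete the detached bridges, which does not change $x(t_N)$. The law of the remaining network is the ER law reweighted by $t_N^K$, where $K$ counts its bridges. One link changes $K$ by at most $2$, so this is a tilted ensemble. In it $\Var x_-\to0$, which contradicts Proposition~\ref{prop:frus}. Hence the integral in \eqref{eq:final} is bounded away from zero, and Theorem~\ref{thm} is proved.

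\section{Discussions}

We have shown that the minimum dominating sets of ER networks are long-range frustrated exactly when $c>c_*$. The GLR process stops earlier because it uses only part of the local information. It records that a node is already observed, which corresponds to the set $\{\mP,\mQ\}$. It has no counterpart of the sets $\{\mR,\mQ\}$ and $\{\mR,\mP\}$. Once these are included, local reduction succeeds up to the point where frustration appears and the MDS size becomes singular.

Three questions remain open. First, part (b) of Theorem~\ref{thm} holds for all $c>c_*$, but we proved part (c) only in an interval above $c_*$. We expect $w(c)$ to be a strict lower bound for all $c>c_*$. Second, our results concern ground states. They do not decide whether belief propagation converges at small positive temperature for $2.41<c<c_*$, where entropic effects also matter. Third, long-range frustration does not by itself imply computational hardness, and we make no claim about the running time needed above $c_*$.

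\end{document}
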